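# Velocity Completion Can Be Slow: Exponential Worst-Case Time and PSPACE-Completeness of the TracingFlow Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

Second-order trajectory inference needs velocities, which snapshot data do not contain. TracingFlow fills them in by alternating between optimal couplings and cubic spline velocities, and the cost of this iteration is known to converge. We show that this guarantee cannot be made polynomial. This holds already for three equally spaced snapshots of $n$ equally weighted points in the plane, where the underlying optimization problem is a linear program of polynomial size. We construct instances, with coordinates of polynomially many bits, on which the iteration, started from zero velocities as prescribed, lowers its cost by at most a $2^{-n}$ fraction for $2^{\Omega(n)}$ rounds and then lowers it by a factor of at least $2^n$. Deciding whether such a drop ever occurs is PSPACE-complete. After rescaling, the iteration with entropic plans and exact mean velocities stays close to the same runs. The instances use exponentially different length scales, and we show that this is unavoidable.

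## 1 Introduction

Trajectory inference reconstructs the motion of a population from unpaired snapshots. Second-order models minimize acceleration and allow paths to cross. When velocities are observed, the problem splits into two-marginal transport problems between consecutive snapshots. When they are not, all snapshots are coupled.

Sun, Wu, Huang and Zhou [1] call the latter problem Velocity-Missed Dynamical Optimal Acceleration Transport (VM-DOAT). Their method, TracingFlow, starts from zero velocities. It then alternately solves Static Optimal Acceleration Transport (SOAT) problems and resets the velocities to those of the interpolating splines. They observe that the cost is nonincreasing and therefore converges [1, §4.3].

This leaves open how many rounds are needed, whether a long period without progress justifies stopping, and whether the result can be obtained without running the iteration. We answer these questions in the worst case, for three equally spaced snapshots of $n$ equally weighted points in the plane. Three is the smallest number of snapshots for which the optimal cost can be positive. Our contributions are as follows.

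- **An exponential plateau.** The iteration can spend $2^{\Omega(n)}$ rounds at almost constant cost and then improve by a factor $2^n$ (Theorem 4.1).
- **No shortcut.** It is PSPACE-complete to distinguish runs that improve by a factor $2^n$ from runs that never improve by more than a $2^{-n}$ fraction (Theorem 4.2).
- **The scope of the obstruction.** After rescaling, the runs persist under entropic regularization (Proposition 4.3). They require exponentially different length scales, and random noise rules them out with high probability (Proposition 4.4).

## 2 Related Works

**Splines of measures.** The position-constrained problem goes back to Benamou, Gallouët and Vialard [2] and to Chen, Conforti and Georgiou [3]. Transport splines [4] interpolate along consecutive quadratic optimal couplings, which is what the first round of TracingFlow does. Other approaches use column generation [5], smooth Schrödinger bridges [6] or kinetic bridges [7]. The hardness results for multi-marginal transport in [8] concern the optimal value with many marginals. Here the optimal value is easy to compute, and the hardness belongs to the iteration. We know of no earlier lower bound on its number of rounds.

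**Complexity of alternating minimization.** Vattani [9] proved that $k$-means can take exponentially many iterations in the plane. Roughgarden and Wang [10] proved that computing its output is PSPACE-complete. Worst-case and smoothed bounds are also known for iterative closest point [11] and time-warping averages [12]. These results are the models for our questions, and Proposition 4.4 uses their standard potential-drop argument. Our construction has to meet two further constraints. Each assignment step is a perfect matching, and the algorithm dictates its own starting point.

**Computing while decreasing an energy.** Orponen [13] showed that symmetric threshold networks can perform polynomial-space computations; see also [14]. We borrow from this work the idea of a binary counter with geometrically decreasing weights that drives a circuit. The new part is the realization of such a machine by acceleration transport in the plane.

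## 3 Mathematical Background

**VM-DOAT with three snapshots.** An instance consists of $n$-point sets $X,Y,Z\subset\mathbb R^d$, observed with uniform weights at times $0,1,2$. The least value of $\frac12\int_0^1|\gamma''|^2$ between two position–velocity pairs is [1, §4.1]

$$
\begin{aligned}
\mathcal C\big((x,v),(y,w)\big)&=2\big(|v|^2+\langle v,w\rangle+|w|^2\big)+6\langle v+w,x-y\rangle+6|x-y|^2\\
&=\tfrac32|x-y+w|^2+\tfrac92\big|x+\tfrac23v-y+\tfrac13w\big|^2 .
\end{aligned}\tag{1}
$$

A *track* is a triple $(x,y,z)\in X\times Y\times Z$. Its natural cubic spline has cost $\frac34|x-2y+z|^2$ and velocities

$$
v_0=\tfrac14(-5x+6y-z),\qquad v_1=\tfrac12(z-x),\qquad v_2=\tfrac14(x-6y+5z).\tag{2}
$$

A *configuration* is a set of $n$ tracks that uses every point once. Its cost is the average cost of its tracks. The VM-DOAT optimum, denoted OPT, is the least expected track cost over all couplings of the snapshots [2, 3]. It is the value of a linear program with $n^3$ variables.

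**The TracingFlow iteration.** All velocities start at zero. A *round* does the following.

1. Using the current velocities and the cost (1), compute an optimal *left plan* between $X$ and $Y$ and an optimal *right plan* between $Y$ and $Z$.
2. Join the plans into tracks and reset the velocities by (2).

Call an instance *generic* if distinct perfect matchings have distinct costs in each problem of step 1, for zero velocities and for the velocities of every configuration. By Birkhoff's theorem, every optimal plan is then a unique matching, so each point lies on one track. The distributional update of [1, §4.3] and the mean-velocity update of [1, §5.1] therefore both reduce to step 2. We evaluate the update exactly, without subsampling or lineage penalties.

Let $E_m$ be the cost after round $m$. Each step minimizes the total SOAT cost over one group of variables, so $E_1\ge E_2\ge\cdots$. On a generic instance the iteration reaches a fixed configuration, whose cost we denote by $E_\infty$.

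## 4 Complexity of the TracingFlow Iteration

### 4.1 Lower Bounds

**Theorem 4.1.** There is a constant $c>0$ such that, for infinitely many $n$, some generic three-snapshot instance in $\mathbb R^2$, with integer coordinates of $\mathrm{poly}(n)$ bits, satisfies

$$
E_m\ge(1-2^{-n})E_1>0\quad\text{for all }m\le2^{cn},\qquad\text{and}\qquad E_\infty\le2^{-n}E_1 .
$$

**Theorem 4.2.** For generic three-snapshot instances in $\mathbb R^2$ with integer coordinates written in binary, it is PSPACE-complete to distinguish

$$
E_\infty\le2^{-n}E_1\qquad\text{from}\qquad E_\infty\ge(1-2^{-n})E_1 .
$$

This remains true under the promise that $E_1>0$ and $\mathrm{OPT}\le2^{-n}E_1$.

Both theorems are derived in Section 5.3. They extend to every $d\ge2$ by appending zero coordinates.

### 4.2 Regularization and Precision

The implementation in [1] uses Sinkhorn plans and mean velocities. Regularization does not remove the obstruction.

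**Proposition 4.3.** Fix $\varepsilon>0$, and multiply a generic integer instance by $2^L$, where $L$ is a suitable polynomial in its encoding length. Run the iteration with exact $\varepsilon$-entropic plans and exact mean velocities. In every round, both plans are within $2^{-n}$ in $\ell^1$ of the unregularized plans. See Appendix A.4.

Exponentially different length scales, however, are necessary for exponentially long runs.

**Proposition 4.4.** Consider a generic three-snapshot instance whose points have norm at most $R$. Suppose that the $n^2$ vectors $z-x$, for $x\in X$ and $z\in Z$, are pairwise at least $\delta>0$ apart. Then the configuration changes in at most $16nR^2/\delta^2$ rounds after the first. If independent $\mathcal N(0,\rho^2)$ noise is added to all coordinates of any instance, the separation holds with $\delta=\rho n^{-5}$ with probability at least $1-1/n$. See Appendix A.5.

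## 5 Methodology of the Construction

### 5.1 Key Property of One Round

For a track, put

$$p=6y+x-z,\qquad q=z-x-2y.$$

We identify each track with its middle point. A left matching is then a permutation $\pi$, under which track $i$ receives the point $x_{\pi(i)}$.

**Proposition 5.1.** In round 1, the left matching minimizes $-\sum_i\langle x_{\pi(i)}-x_i,y_i\rangle$. In later rounds it minimizes

$$
\mathcal L(\pi)=\sum_i\Big(12\langle x_{\pi(i)}-x_i,q_i\rangle+|p_{\pi(i)}-p_i|^2\Big),\tag{3}
$$

evaluated in the current configuration. The right matching obeys the same rules with $x$ and $z$ exchanged. See Appendix A.1.

### 5.2 Guarded Networks

A *guarded network* has units $1,\dots,U$, each holding a bit with a given initial value. A *literal* is the bit of a unit or its negation. Each unit has:

- at most two *supply literals*, whose conjunction is its *target* (the empty conjunction is 1);
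- a *rising guard* and a *falling guard*, each a conjunction of literals.

No unit mentions itself. Its supply literals mention distinct units, and these do not occur in its guards.

In one *step*, all units update simultaneously. A unit flips exactly when its bit differs from its target and the applicable guard holds. The rising guard applies to bit 0 and the falling guard to bit 1.

The network is *admissible* if the supply relation is acyclic and, throughout the run, no unit has two false supply literals. It has *width* $B$ if each unit $u$ mentions only units in $[u-B,u+B]$. The last unit is the *output*, and it starts at 0.

**Proposition 5.2.**

(a) For every $N\ge1$, there is an admissible network with $4N+4$ units and width 4 whose output rises, but only after at least $2^N$ steps.

(b) Deciding whether the output of an admissible network ever rises is PSPACE-hard.

See Appendix A.2.

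### 5.3 Transforming Networks into Snapshots

**Theorem 5.3.** From an admissible network with $U$ units and width $1\le B\le U$, one can compute in polynomial time a generic planar three-snapshot instance with integer coordinates, $n=O(UB)$, $E_1>0$ and $\mathrm{OPT}\le2^{-n}E_1$, which has the following property. If the output first rises in step $\tau\in\mathbb N\cup\{\infty\}$, then

$$
E_m\ge(1-2^{-n})E_1\quad(m\le\tau+2),\qquad E_m\le2^{-n}E_1\quad(m\ge\tau+4).
$$

The proof is in Appendix A.3. A bit is stored in a cycle of tracks that has only two competitive matchings. A left cycle and a right cycle communicate through one shared track. Although the cost couples them symmetrically, the two terms of (3) can be made to cancel on the sender's side, so information flows one way. Finally, the output releases two distant tracks that carry almost all of the cost.

Theorem 4.1 follows from Proposition 5.2(a), for which $n=O(N)$. The hardness in Theorem 4.2 follows from Proposition 5.2(b). Membership in PSPACE follows by running the iteration and storing only $E_1$ and the current configuration.

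## 6 Conclusion and Limitation

The convergence guarantee for TracingFlow's velocity completion cannot be strengthened to a polynomial bound on the number of rounds. In the worst case, stopping after polynomially many rounds loses an exponential factor against the iteration's own limit. Predicting that limit is PSPACE-complete in a setting where VM-DOAT itself is solvable in polynomial time.

These are worst-case results. They do not suggest slow convergence on noisy biological data, and they do not concern the later neural regression. The construction uses both coordinates of the plane, and the case $d=1$ remains open.

## References

[1] Y. Sun, Z. Wu, Z. Huang, P. Zhou. TracingFlow: A simulation-free trajectory inference framework based on second-order dynamics. arXiv:2608.21070, 2026.

[2] J.-D. Benamou, T. Gallouët, F.-X. Vialard. Second-order models for optimal transport and cubic splines on the Wasserstein space. *Found. Comput. Math.*, 2019.

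[3] Y. Chen, G. Conforti, T. Georgiou. Measure-valued spline curves: an optimal transport viewpoint. *SIAM J. Math. Anal.*, 2018.

[4] S. Chewi, J. Clancy, T. Le Gouic, P. Rigollet, G. Stepaniants, A. Stromme. Fast and smooth interpolation on Wasserstein space. AISTATS, 2021.

[5] G. Friesecke, M. Penka. The GenCol algorithm for high-dimensional optimal transport. arXiv:2209.09081.

[6] W. Hong, Y. Shi, J. Niles-Weed. Trajectory inference with smooth Schrödinger bridges. arXiv:2503.00530.

[7] B. Dazzini, G. Conforti, A. Durmus, A.-A. Pooladian. Trajectory inference via Acceleration Matching. arXiv:2608.03916.

[8] J. Altschuler, E. Boix-Adserà. Hardness results for multimarginal optimal transport problems. arXiv:2012.05398.

[9] A. Vattani. $k$-means requires exponentially many iterations even in the plane. *Discrete Comput. Geom.*, 2011.

[10] T. Roughgarden, J. Wang. The complexity of the $k$-means method. ESA, 2016.

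[11] D. Arthur, S. Vassilvitskii. Worst-case and smoothed analysis of the ICP algorithm, with an application to the $k$-means method. *SIAM J. Comput.*, 2009.

[12] F. Brüning, A. Driemel, A. Ergür, H. Röglin. On the number of iterations of the DBA algorithm. arXiv:2401.05841.

[13] P. Orponen. On the computational power of discrete Hopfield nets. ICALP, 1993.

[14] J. Šíma, P. Orponen, T. Antti-Poika. On the computational complexity of binary and analog symmetric Hopfield nets. *Neural Computation*, doi:10.1162/089976600300014791.

## A Proofs of Main Theorems

### A.1 Proof of Proposition 5.1

For zero velocities, (1) equals $6|x-y|^2$, which gives the first claim. The velocities (2) satisfy

$$y-v_1=-q/2,\qquad x+\tfrac23v_0=y-\tfrac13v_1=p/6.$$

By (1), eight times the cost of giving $x_j$ to track $i$ is therefore

$$12|x_j+q_i/2|^2+|p_j-p_i|^2 .$$

Summing with $j=\pi(i)$ gives (3), up to a term independent of $\pi$. Time reversal gives the statement for the right matching. ∎

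### A.2 Proof of Proposition 5.2

**The counter.** Stage $j\in\{0,\dots,N\}$ has units $c_j,a_j,b_j,f_j$, numbered in this order.

| Unit | Supply | Rising guard | Falling guard |
|---|---|---|---|
| $c_j$, $j\ge1$ | $a_{j-1},\ \neg b_{j-1}$ | $\neg a_j$ | $b_j$ |
| $a_j$ | $c_j$ | $\neg c_{j+1}$ | $\neg b_j\wedge c_{j+1}$ |
| $b_j$ | $c_j$ | $a_j\wedge c_{j+1}$ | $\neg c_{j+1}$ |
| $f_0$ | none | $b_0$ | empty |
| $f_j$, $j\ge1$ | none | $f_{j-1}\wedge\neg c_j\wedge\neg a_j$ | empty |

Literals involving $c_{N+1}$ are omitted. The unit $c_0$ has no literals and starts at 1. All other units start at 0. The width is 4.

By the table, the triple $(c_j,a_j,b_j)$ can only move along the cycle

$$000\to100\to110\to111\to011\to010\to000,\tag{4}$$

by at most one arrow per step. In particular $(a_j,b_j)\ne(0,1)$, so the network is admissible.

Let $g_j=a_j\wedge\neg b_j$. Every flip of $a_j$ or $b_j$ flips $g_j$. For $j<N$, such a move of (4) is allowed exactly when $c_{j+1}=g_j$. In contrast, $c_{j+1}$ flips only when $c_{j+1}\ne g_j$. Thus the flips of $g_j$ and $c_{j+1}$ alternate, beginning with $g_j$. Let $n_j$ count the flips of $c_j$, with the convention $n_0=1$. By (4), $n_{j+1}\le2n_j$, so the counter eventually stops.

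When it stops, stage $N$ is in state 000 or 111, since nothing blocks its other moves. If stage $j+1$ is in one of these states, the applicable guard of $c_{j+1}$ holds, so $c_{j+1}=g_j$. Stage $j$ is then unblocked and must also be in 000 or 111. Hence $n_{j+1}=2n_j$ for all $j$, and $n_N=2^N$. Stage 0 ends in 111 and all other stages end in 000.

Consequently every $f_j$ eventually rises. It does so only after stage $j$ has made its last move in (4). This is clear for $j=0$. For $j\ge1$, suppose its guard holds. By induction $g_{j-1}=0$ from then on, and stage $j$ is in 000, where it stays. Taking $f_N$ as the output proves (a).

**The memory.** Let $F:\{0,1\}^m\to\{0,1\}^m$ have coordinates that are conjunctions of at most two literals. Given $F$, a word $w$, and $N$ in unary, computing the first bit of the iterate $F^{2^N}(w)$ is PSPACE-hard.

To see this, take a polynomial-space machine with absorbing halting states, and let the first bit of its configuration signal acceptance. Compute one machine step by a layered circuit of such gates, padded to a depth that is a power of two. Identify the last layer with the first, and let $F$ update all gates at once. Choose $2^N$ to be at least the depth times the number of machine configurations.

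Now add registers $R$ and $R'$, initially $w$ and $0$.

| Unit | Supply | Rising guard | Falling guard |
|---|---|---|---|
| $R'_i$ | $c_N$ | $\neg a_N\wedge F_i(R)$ | $\neg a_N$ |
| $R_i$ | $\neg c_N$ | $b_N\wedge F_i(R')$ | $b_N$ |

State 100 of stage $N$ writes $F(R)$ into $R'$, and state 111 clears $R$. State 011 writes $F(R')$ into $R$, and state 000 clears $R'$. No other register changes occur. After the $2^{N-1}$ cycles of stage $N$, we have $R=F^{2^N}(w)$. An output unit with no supply and rising guard $f_N\wedge R_1$ proves (b). ∎

### A.3 Proof of Theorem 5.3

Until Step 8, coordinates are rational, and ties between optimal matchings may be broken arbitrarily. Superscripts $(1)$ and $(2)$ denote coordinates.

The *mirror* operation exchanges left with right, $x$ with $z$, and the two coordinates. It turns the left problem into the right problem. We describe left objects, and right objects are their mirror images.

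**Step 1: Loops and links.** Place before the network a second copy, numbered in reverse. The first and last units are now outputs that rise simultaneously.

Replace each unit $u$ by four copies $(u,j)$, $j\in\mathbb Z_4$, with the same initial bit. Let the literals of $(u,j+1)$ refer to copies with index $j$. All copies of a unit have the same run.

Call these copies *loops*, left for even $j$ and right for odd $j$. Draw a *link* from $u'$ to $u$ whenever loop $u$ mentions loop $u'$. Every link joins a left loop and a right loop, and two loops are joined by at most one link. Number the loops from 1 in the order of their units, so that the first and last are right loops. Linked loops then differ in number by at most $W=4B+3$.

Encode bits 0 and 1 by spins $\sigma=-1$ and $\sigma=+1$. Let $\Gamma_u$ be the number of false literals in the applicable guard of $u$. It is a sum of terms $(1\pm\sigma_u)(1\pm\sigma_{u'})/4$, so

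$$
\Gamma_u=c+c'\sigma_u+\sum_{u'}(\mu_{u'}+\nu_{u'}\sigma_u)\sigma_{u'},\qquad|\mu_{u'}|,|\nu_{u'}|\le1,\quad c=O(W).
$$

Put $s_u=\Lambda^{1+\mathrm{ht}(u)}$, where $\mathrm{ht}(u)$ is the length of the longest path of supply links starting at $u$. The integer $\Lambda$ is fixed in Step 4. The link from $u'$ to $u$ receives the parameters

$$
(\xi,\zeta,o)=\begin{cases}(-\nu_{u'}/114,\ 1,\ -\mu_{u'}/4)&\text{if }u'\text{ occurs in a guard of }u,\\ (\mp s_u,\ 20s_u,\ \pm10s_u)&\text{if }\lambda=\pm\sigma_{u'}\text{ is a supply literal of }u.\end{cases}\tag{5}
$$

In both cases $|\xi|,|o|\le\zeta$.

**Step 2: Tracks and levels.** A link gives its sender an *outlet* of three consecutive tracks and its receiver an *inlet* of five. The two have exactly one track in common, the *shared* track. It is the middle track of the outlet. In the inlet it is last if $\xi\ge0$ and first otherwise. All other tracks of a loop are *private*.

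A loop has tracks $0,\dots,k$, in this order:

- track 0, the *lid*;
- a run of *plain* tracks, the *padding*;
- for each linked loop, in increasing order, the corresponding inlet or outlet followed by one plain track;
- track $k$, the *corner*.

Let $\ell$ be the number of tracks after the padding, and put $i_*=\ell+3$. Choose the length of the padding so that

$$k=2i_*\ \text{ if the initial spin is }+1,\qquad k=2i_*-1\ \text{ otherwise}.\tag{6}$$

Then $k=O(W)$, and tracks $1,\dots,i_*+1$ are plain. Track $i_*$ is the *key*. Each key has a *mate*, an additional track belonging to no loop.

Every track receives an integer *left level* $l$ and *right level* $r$. Divide the integers into blocks, block $j$ being $\{jS,\dots,jS+S-1\}$. All tracks of a left loop $u$ have left level $uS$. By the mirror rule, its track shared with $u'$ has right level $u'S$. Its private tracks receive fresh right levels, not divisible by $S$, as follows:

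- The lid and the padding use block $u-W-1$.
- In the inlet or outlet for $u'$, tracks before the shared track use block $u'-1$. Tracks after it, and the following plain track, use block $u'$.
- The corner uses block $u+W+1$.

The mate has the right level of its key and a fresh left level from block $u+W+1$.

Each block receives $O(W)$ requests. With $S=O(W)$, we can therefore arrange that $r_0<r_1<\dots<r_k$ along every left loop. All levels associated with one loop and its mate differ by at most $D=(2W+3)S$. The smallest left level belongs only to the lid of the first loop. The largest belongs only to the corner of the last loop.

Put $\gamma=1/(4D+5)$. Give track $i$ the *tags*

$$P_i=(l_i,0),\qquad Q_i=(0,r_i),$$

except that the lid of a left loop has $Q_i=(\gamma,r_i)$ and the lid of a right loop has $P_i=(l_i,\gamma)$. The classes of tracks with equal $P$ are the left loops, the key–mate pairs of right loops, and singletons.

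**Step 3: Local positions.** In this step and the next, all positions are *local*, and $p,q$ are computed from local positions. They are translated in Step 5.

Give tracks $1,\dots,k$ of a left loop the following *half-steps* $h_i$.

| Track | Half-step |
|---|---|
| plain | $(0,1)$ |
| inlet, shared | $(4\xi,1)$ |
| inlet, private | $(-\xi,1)$ |
| outlet, shared | $(0,\zeta)$ |
| outlet, private | $(0,7\zeta)$ |
| corner | $(\alpha/2,1)$ |

The points of the loop in $X$ are $\omega_0=0$ and $\omega_i=\omega_{i-1}+2h_i$. Put $h_0=-\omega_k/2$, and read indices modulo $k+1$. The numbers $t_i=\omega_i^{(2)}$ increase strictly from $0$ to $T=t_k$. Define

$$
\varphi_0=0,\qquad\varphi_i=\varphi_{i-1}+r_i(t_i-t_{i-1}),\qquad\alpha=\frac{\varphi_k-r_0T}{\gamma}\in\Big(0,\frac{DT}{\gamma}\Big].\tag{7}
$$

The order within the inlets ensures that $\omega_i^{(1)}\le0$ for $i<k$, with equality except in the interior of an inlet. Also $\omega_k^{(1)}=\alpha$.

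The loop is in *state* $+1$ if each track $i$ holds $\omega_i$, and in state $-1$ if each holds $\omega_{i-1}$. In state $\sigma$,

$$x_i=\bar x_i+\sigma h_i,\qquad \bar x_i=\tfrac12(\omega_{i-1}+\omega_i).$$

A shared track likewise has $z_i=\bar z_i+\sigma'h_i'$, where $\sigma'$ and $h'_i$ come from its right loop. A private track has a fixed point $z_i=\bar z_i$, and we put $h_i'=0$. Let $\bar p_i,\bar q_i$ be computed from $(\bar x_i,y_i,\bar z_i)$.

For the shared track of an inlet, $\bar z^{(2)}=0$, and we set

$$y=\tfrac16\big(o-\bar x^{(1)}+\bar z^{(1)},\ \bar x^{(2)}\big).$$

This gives $\bar p=(o,2\bar x^{(2)})$. The shared track of an outlet is defined by the mirror rule at its receiver. This gives $\bar p=(0,\ o+2\bar x^{(2)}-2\bar z^{(2)})$, where $\bar z^{(2)}=-4|\xi|$. In both cases $\bar p^{(2)}=O(T)$.

For a private track, any values of $\bar p$ and $\bar q$ are realized by $y=(\bar p+\bar q)/4$ and $\bar z=\bar q+\bar x+2y$. We take $\bar p=\bar q=0$, with two exceptions:

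- The private tracks of an outlet have the same $\bar p$ as its shared track.
- Track 2 has $\bar p=(\chi,0)$ and $\bar q=(0,\beta)$, where $\chi$ and $\beta$ are chosen in Step 4.

Finally, a mate has local position $(0,\ 0,\ \bar z_{i_*}+(J,0))$, where $J>0$ is chosen in Step 6.

**Step 4: The cost of a flip.** Suppose that every loop is in one of its two states and every key holds its own fixed point. By (3), the local cost of reversing the state $\sigma$ of a left loop $u$ is

$$
\Delta_u=\sum_{i=0}^k\Big(24|h_i|^2-24\sigma\sigma'\langle h_i,h'_i\rangle-24\sigma\langle h_i,\bar q_i\rangle+|p_{i+1}-p_i|^2\Big).\tag{8}
$$

Here $p_i=\bar p_i+\sigma h_i-\sigma'h_i'$, and $\sigma'$ is the state of the other loop containing track $i$, if there is one.

**Lemma A.1.** One can choose $\Lambda=\mathrm{poly}(W)$, and $\chi,\beta$ for each loop, so that the following holds at every state of the network's run: $\Delta_u<0$ if $u$ flips in the next step, and $\Delta_u>0$ otherwise.

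*Proof.* At an outlet, $h'=(1,4\xi)$. The terms of (8) that involve $\sigma'$ sum to

$$2-96\xi\zeta\sigma\sigma'+2(6\zeta\sigma+4\xi\sigma')^2=2+72\zeta^2+32\xi^2 .$$

Thus the sender's flip cost does not depend on the receiver's state.

At an inlet, $h'=(\zeta,0)$, so only first coordinates involve $\sigma'$. Including the two adjacent plain tracks, the values of $p^{(1)}$ are, in this order or its reverse,

$$0,\ -\sigma\xi,\ -\sigma\xi,\ -\sigma\xi,\ -\sigma\xi,\ o+4\sigma\xi-\sigma'\zeta,\ 0.$$

Their squared differences sum to $42\xi^2+18\sigma\xi(o-\sigma'\zeta)+2(o-\sigma'\zeta)^2$. The first two terms of (8) add $480\xi^2-96\xi\zeta\sigma\sigma'$. Up to a constant multiple of $\sigma$, the first coordinates of the inlet therefore contribute

$$I=522\xi^2-114\xi\zeta\sigma\sigma'+2(o-\zeta\sigma')^2.$$

The parameters of track 2 add $2\chi^2-24\beta\sigma$. Every remaining term is either a multiple of $\sigma$, or one of $O(k)$ terms of size $O((T+\alpha)^2)$.

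By (5), the guard inlets sum to $\Gamma_u$, plus a constant of size $O(W)$, plus a multiple of $\sigma$. A supply inlet contributes $s_u^2\Phi(\sigma,\lambda)$, where $\Phi(\sigma,\lambda)=522+2280\sigma\lambda+200(1-2\lambda)^2$. Explicitly,

$$\Phi(-,+)=-1558,\quad\Phi(+,-)=42,\quad\Phi(+,+)=3002,\quad\Phi(-,-)=4602 .$$

Altogether,

$$
\Delta_u=\Gamma_u+s_u^2\sum_{\text{supplies}}\Phi(\sigma,\lambda)+K+2\chi^2+(K'-24\beta)\sigma,\tag{9}
$$

where $K,K'$ are constants and $|K|=O\big(W(T+\alpha)^2\big)$.

Every outlet of $u$ has $\zeta\le20s_u/\Lambda$, so $T=O(Ws_u/\Lambda)$. By (7), $|K|\le\mathrm{poly}(W)\,s_u^2/\Lambda^2$. Choose $\Lambda$ so that $|K|\le s_u^2$ for all $u$.

Suppose that $u$ has a supply and its bit differs from its target. By admissibility, the sum in (9) is then determined by $\sigma$:

| Supplies | $\sigma=-1$ | $\sigma=+1$ | Average |
|---|---|---|---|
| one | $-1558$ | $42$ | $-758$ |
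| two | $-3116$ | $3044$ | $-36$ |

Choose $\beta$ so that $\Delta_u-\Gamma_u$ has the same value in the two cases. For $\chi=0$ this value is at most $-35s_u^2$, so a rational $\chi$ places it in $[-\frac34,-\frac14]$. Then $\Delta_u$ is negative if $\Gamma_u=0$ and positive otherwise. If instead the bit equals its target, the sum in (9) exceeds the tabulated value by at least 2960, and $\Delta_u>0$.

If $u$ has no supply, choose $\chi$ with $K+2\chi^2\ge1$. Choose $\beta$ so that $\Delta_u=\Gamma_u-\frac12$ for $\sigma=-1$. Then $\Delta_u>0$ for $\sigma=+1$. ∎

**Step 5: Placing the tracks in the plane.** For a large number $M$, translate the local position of track $i$ by

$$-M\,(6P_i,\ P_i+Q_i,\ 6Q_i).$$

This adds $-12MP_i$ to $p_i$ and $M(8P_i-4Q_i)$ to $q_i$.

Call a configuration *tagged* if first points have been exchanged only between tracks with equal $P$, and third points only between tracks with equal $Q$. The translation formulas hold in every tagged configuration.

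Consider a left matching $\pi$ in such a configuration, and put $\delta_i=P_{\pi(i)}-P_i$. We have $\sum_i\langle\delta_i,P_i\rangle=-\frac12\sum_i|\delta_i|^2$. Hence the coefficients of $M^2$ in the two objectives of Proposition 5.1 are

$$
3\sum_i\big(|\delta_i|^2-2\langle\delta_i,Q_i\rangle\big)\qquad\text{and}\qquad432\sum_i\big(|\delta_i|^2+\tfrac23\langle\delta_i,Q_i\rangle\big).\tag{10}
$$

Reindexing gives

$$\sum_i\langle\delta_i,Q_i\rangle=\sum_i(l_{\pi(i)}-l_i)\,Q_i^{(1)}+\sum_iP_{\pi(i)}^{(2)}\,(r_i-r_{\pi(i)}).$$

A term of the last sum is nonzero only if $\pi(i)\ne i$ and $\pi(i)$ is the lid of a right loop. In that case $|l_{\pi(i)}-l_i|\ge1$, and $|r_i-r_{\pi(i)}|\le|l_{\pi(i)}-l_i|+2D$. Since levels are integers,

$$\Big|\sum_i\langle\delta_i,Q_i\rangle\Big|\le\gamma(2D+2)\sum_i|\delta_i|^2 .$$

As $\gamma(2D+2)<\frac12$, both expressions in (10) are positive unless all $\delta_i$ vanish. For large $M$, every round therefore produces a tagged configuration.

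When all $\delta_i$ vanish, the problem splits over the classes of equal $P$. Let $V(\pi)=\sum_i\langle x_{\pi(i)},Q_i\rangle$, with local positions. Up to constants, the coefficient of $M$ is $V$ in round 1 and $-48V$ afterwards. For large $M$, each class thus obeys two rules.

- **(R1)** Round 1 minimizes $V$.
- **(R2)** Later rounds maximize $V$ and, among the maximizers, minimize the local version of (3).

**Step 6: Initialization and simulation.** We first show that the maximizers of $V$ in a loop are exactly its two states. Subtracting $\varphi_j$ for each point $\omega_j$ changes $V$ by a constant, so consider $\langle\omega_j,Q_i\rangle-\varphi_j$ as a function of $j$.

For $i\ge1$, its increments are $(r_i-r_j)(t_j-t_{j-1})$. It is therefore maximal exactly at $j=i-1$ and $j=i$. For the lid, it equals $\gamma\omega_j^{(1)}+r_0t_j-\varphi_j$. By (7), this is zero at $j=0$ and $j=k$, and negative otherwise. These maximal pairs form a single even cycle, whose two perfect matchings are the two states.

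Next consider round 1. The lid cannot hold $\omega_j$ with $j\le i_*$. Indeed, $\omega_j$ and $\omega_{j+1}$ both have first coordinate zero. Exchanging with the holder $i$ of $\omega_{j+1}$ would change $V$ by $(r_0-r_i)(t_{j+1}-t_j)<0$, contrary to (R1). By the rearrangement inequality, tracks $1,\dots,k$ receive the remaining points in decreasing order of $t$. Hence, after round 1,

$$\text{track }k-j\text{ holds }\omega_j\quad\text{for }0\le j\le i_*.\tag{11}$$

By (6), the key holds exactly the point it should hold in the prescribed initial state.

The mate of a left loop has a larger left level than its key. By the mirror of (R1), the key receives the displaced third point $\bar z_{i_*}+(J,0)$ in round 1. By the mirror of (R2), it receives $\bar z_{i_*}$ in every later round.

In round 2, the loop chooses between its two states by the local version of (3). Within the loop, only the key's $p$ and $q$ depend on $J$. The coefficient of $J^2$ is 0 if the key keeps its first point, and 2 otherwise. Choose $J$ large, and then $M$ large. After round 2, every loop is in its prescribed initial state.

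From then on, keeping a state has local cost 0 and reversing it has local cost $\Delta_u$. Both plans of a round are computed from the same configuration. By Lemma A.1, **round $m+2$ performs step $m$ of the network.**

**Step 7: Turning the output into a drop in cost.** Call the lid of the first loop the *low sensor* and the corner of the last loop the *high sensor*. Both are private tracks of right loops. When a sensor holds point number $j$ of its loop, its $q^{(1)}$ equals a constant plus $t_j$.

Let $\theta_-$ be the low sensor's constant plus 1. Let $\theta_+$ be the high sensor's constant plus $T-1$, with $T$ taken from its loop. Since $t_1=2$ and $t_{k-1}=T-2$:

- the low sensor has $q^{(1)}<\theta_-$ if it holds point 0, and $q^{(1)}>\theta_-$ otherwise;
- the high sensor has $q^{(1)}>\theta_+$ if it holds point $k$, and $q^{(1)}<\theta_+$ otherwise.

By (11), neither threshold is crossed after round 1. In later rounds, they are crossed exactly when the outputs have spin $+1$. The translation adds $M(8l_i-4Q_i^{(1)})$ to $q_i^{(1)}$, and the sensors have the extreme left levels. So for large $M$, apart from these crossings, every $q^{(1)}$ lies strictly between $\theta_-$ and $\theta_+$.

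We add two more tracks. Let $n$ be the resulting number of tracks, and put $\kappa=1+2^{-n}$. The new tracks lie on the first axis:

$$A=(H,\ G,\ H+\theta_-+2G),\qquad A'=(-\kappa H,\ -G,\ -\kappa H+\theta_+-2G).$$

Their values of $q^{(1)}$ are $\theta_-$ and $\theta_+$. Their values of $q'=x-z-2y$, which governs the right problem, are $-\theta_--4G$ and $-\theta_++4G$ in the first coordinate. Choose $G$ so large that, in every tagged configuration, $A$ has the largest $y^{(1)}$ and the smallest $q'^{(1)}$, while $A'$ has the smallest $y^{(1)}$ and the largest $q'^{(1)}$.

While $A$ and $A'$ are intact, no track's $y$ or $x-z$ depends on $H$. Every objective in Proposition 5.1 is then affine in $H$. For large $H$, the distant positive point of $X$ or $Z$ goes to the track with

- the largest $y^{(1)}$, in round 1;
- the smallest $q^{(1)}$, in a later left problem;
- the smallest $q'^{(1)}$, in a later right problem.

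The distant negative point goes to the opposite extreme. Thus $A$ and $A'$ are formed in round 1 and remain intact through round $\tau+2$, while the other tracks evolve as in Step 6. During these rounds,

$$\tfrac{4n}3E_m=4(1+\kappa^2)H^2+O(H).\tag{12}$$

In this step, implied constants may depend on everything except $H$. Exchanging the first points of $A$ and $A'$ shows that

$$\tfrac{4n}3\,\mathrm{OPT}\le2(\kappa-1)^2H^2+O(H).\tag{13}$$

Suppose $\tau<\infty$. In round $\tau+3$, the sensors take the two distant first points, while $A$ and $A'$ keep their third points. Divide all positions by $H$. Up to $O(1/H)$, all middle points vanish, and all tracks vanish except four on the first axis:

| $(x,z)$ | $7x-z$ | $x-z$ | $7z-x$ | $z-x$ |
|---|---|---|---|---|
| $(1,0)$ | $7$ | $1$ | $-1$ | $-1$ |
| $(0,-\kappa)$ | $\kappa$ | $\kappa$ | $-7\kappa$ | $-\kappa$ |
| $(0,1)$ | $-1$ | $-1$ | $7$ | $1$ |
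| $(-\kappa,0)$ | $-7\kappa$ | $-\kappa$ | $\kappa$ | $\kappa$ |

In round $\tau+4$, the coefficient of $H^2$ in (3) is, up to a constant,

$$-2\sum_i(7x_{\pi(i)}-z_{\pi(i)})(x_i-z_i).$$

Since $1<\kappa<7$, the rearrangement inequality makes the first two rows exchange their first points. Symmetrically, the last two rows exchange their third points. The other distant points stay where they are. The only nonvanishing tracks are now $(1,0,-\kappa)$ and $(-\kappa,0,1)$, so

$$\tfrac{4n}3E_{\tau+4}=2(\kappa-1)^2H^2+O(H).\tag{14}$$

For large $H$, equations (12)–(14) and monotonicity of the cost give all the inequalities of the theorem, strictly.

**Step 8: Size and genericity.** There are $8U$ loops with $O(B)$ tracks each, so $n=O(UB)$. The numbers $s_u,\alpha,\beta$ have polynomial bit length, and a suitable $\chi$ is found by binary search.

The parameters $J,M,G,H$ are chosen in this order. Each requirement on one of them asks that a polynomial of degree at most two have the sign of its leading nonzero coefficient. The coefficients have a common denominator of polynomial bit length and magnitude at most $2^{\mathrm{poly}(U)}$, uniformly over configurations and matchings. A value $2^{\mathrm{poly}(U)}$ therefore suffices for each parameter.

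It remains to remove ties. The difference between the objectives of two distinct matchings is a nonzero quadratic form in the $N_0=6n$ coordinates. In round 1, the terms $\langle x_j,y_i\rangle$ determine the matching. In later rounds, $(x,y,z)\mapsto(x,p,q)$ is invertible, and the terms $\langle x_j,q_i\rangle$ determine it.

Add $\eta^{e_a}$ to coordinate number $a$, where $e_a=5N_0^3+3N_0a^2+a$. The sums $e_a+e_b$ with $a\le b$ are distinct and exceed every single exponent. Each cost difference thus becomes a nonzero polynomial in $\eta$, with coefficients of polynomial bit length. For a sufficiently small $\eta=2^{-\mathrm{poly}(U)}$, none of these polynomials vanishes, the points are distinct, and all previous strict inequalities persist.

The perturbed instance is generic. Its run is a run of the unperturbed instance under some tie-breaking, so the preceding analysis applies. Clearing denominators completes the proof. ∎

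### A.4 Proof of Proposition 4.3

Multiplying positions by $2^L$ is equivalent to replacing $\varepsilon$ by $\varepsilon'=4^{-L}\varepsilon$. We work with the original integer instance, whose points have norm at most $R\ge1$. By Appendix A.1 and genericity, distinct matchings differ in cost by at least $g=1/(8n)$.

Suppose that both entropic plans of some round are within $\eta$ in $\ell^1$ of the unregularized plans. The induced laws on tracks are then within $2\eta$. Mean velocities differ by $O(nR\eta)$, and entries of the next cost matrices differ by $O(nR^2\eta)$. Choose $\eta\le2^{-n}$, of polynomial bit length, so that this last error is at most $g/4$. The next unregularized matchings remain optimal, with gap at least $g/2$. The same holds in round 1, where there is no error.

The entropies of two plans differ by at most $\log n$. An entropic plan is therefore within $\varepsilon'\log n$ of the optimal cost. In its Birkhoff decomposition, the nonoptimal matchings have total weight at most $2\varepsilon'\log n/g$. Its $\ell^1$ error is thus at most $4\varepsilon'\log n/g$, which is at most $\eta$ for a polynomial $L$. Induction on the round completes the proof. ∎

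### A.5 Proof of Proposition 4.4

By (1) and its time reversal, a track with middle velocity $w$ and arbitrary end velocities costs at least

$$\tfrac32|x-y+w|^2+\tfrac32|z-y-w|^2=\tfrac34|x-2y+z|^2+3\big|w-\tfrac12(z-x)\big|^2 .$$

If a round after the first changes the configuration, some middle point receives a new pair $(x,z)$. Its velocity then changes by at least $\delta/2$, so the cost falls by at least $3\delta^2/(4n)$. Since $E_1\le12R^2$, this happens at most $16nR^2/\delta^2$ times.

Under Gaussian noise, take distinct pairs $(x,z)$ and $(x',z')$. The first coordinate of $(z-x)-(z'-x')$ is Gaussian with variance at least $2\rho^2$. It has absolute value below $\delta$ with probability at most $\delta/\rho$. A union bound over at most $n^4$ choices, with $\delta=\rho n^{-5}$, completes the proof. ∎
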